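\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbf E}
\newcommand{\T}{\mathsf T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{\bf\Large What the Local Step Knows:\\ Univariate Autoregressions Determine a Generic Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
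The cluster-and-conquer method of Pathak et al.\ fits a scalar autoregression to each time series, groups the series by these fits, and then returns to the joint data to learn how they interact. We ask how much the scalar fits already say about the interactions. In the time-series model behind the method, they say everything except the sign of each series. For every $m\ge2$ and $d\ge1$, we prove that a generic stable vector autoregression of dimension $m$ and order $d$, with independent innovations of a common unknown variance, is determined up to sign flips by its $m$ univariate autoregressive fits of order $md$. No cross-covariance is used, and no smaller order suffices. Hence the coefficients can be estimated at the root-$T$ rate, up to these flips, without ever recording two series together. We also show where this stops: uniqueness can fail on an open set when the variances are unequal and unknown, and under a stability margin the Fisher information in the marginals has eigenvalues exponentially small in $(m-1)d$.
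\end{abstract}

\section{Introduction}

Forecasters distinguish \textbf{univariate} models, which describe each series through its own past, from \textbf{multivariate} models, which describe how the series act on one another. The cluster-and-conquer framework of Pathak et al.~\cite{pathak} uses both. Its \emph{local step} fits an autoregression (AR) to each series. The fits are clustered, and a \emph{global step} fits a vector autoregression (VAR) to each cluster. Pathak et al.\ analyze a regression surrogate, in which the interactions enter the law of the local fits only as extra variance~\cite[Lemma~1]{pathak}.

In their time-series model~\cite[Appendix~D.1]{pathak} the interactions do more. A shock to one series travels through the cluster and comes back, so the interactions shape the law of each single series. This suggests the following question: \emph{How much of a vector autoregression can be recovered from the local step alone?}

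Changing the sign of a series leaves every marginal law intact, so signs are lost. One might expect much more to be lost, because a power spectrum carries no phase. We show that generically nothing else is. Our \emph{main contributions} are as follows.
\begin{itemize}
\item[(i)] For a cluster of $m$ series with $d$ lags, local fits of order $md$ generically determine all $m^2d$ coefficients and the noise variance, up to signs. The uniqueness is global, and the order $md$ is optimal (Theorem~\ref{thm:main}).
\item[(ii)] Recordings of one series at a time therefore give root-$T$ estimates. In the clustered model of~\cite{pathak}, the marginals almost surely determine the whole model up to signs (Corollaries~\ref{cor:rate} and~\ref{cor:clusters}).
\item[(iii)] The assumption of a common variance cannot be dropped, and joint data can be exponentially more informative than marginal data (Propositions~\ref{prop:unequal} and~\ref{prop:fisher}). Apart from signs, the global step is needed for precision rather than for identification.
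\end{itemize}

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $\adj$ for the adjugate, and $[s^k]f$ for the coefficient of $s^k$ in $f$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. A dot denotes a directional derivative with respect to the parameters.

\section{Related Work}

\paragraph{Marginals of a VAR.} The closest work begins with Zellner and Palm~\cite{zp}. Each component of an $m$-dimensional VAR$(d)$ is an ARMA process of orders at most $(md,(m-1)d)$, and the components share an autoregressive polynomial. Cubadda, Hecq and Palm~\cite{chp} relate reductions of these orders to co-movements. Hsu, Hardt and Hardt~\cite{hhh} use the shared polynomial to estimate the eigenvalues of a linear system from one output, and to cluster series without identifying the system. In our setting this recovers $md$ eigenvalues. To our knowledge, it was not known that the marginals determine the $m^2d$ coefficients, even locally.

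\paragraph{Incomplete observations.} Generic identifiability is known for VARs observed at mixed frequencies~\cite{anderson}, using the extended Yule--Walker equations of Chen and Zadrozny~\cite{cz}. Lemma~\ref{lem:lags} below is an argument of that type. Other work studies identification from the joint law at a single time~\cite{liu,recke}. Methods for stitching neural recordings~\cite{turaga,soudry,ntm,spider} combine groups of series that were observed together, and Nonnenmacher et al.~\cite{ntm} note that shared eigenvalues can help align groups with no overlap. All of these use cross-covariances between some series. We use none.

\paragraph{Generic uniqueness.} Comparing tangent spaces at two points with the same image is a standard tool in tensor decomposition~\cite{cc} and in Connelly's work on global rigidity~\cite{connelly}. We apply it to a quadratic approximation of our problem. Counting the real preimages of a proper map after deleting a set of codimension two is close to an argument of Gortler, Healy and Thurston~\cite{ght}. Equal noise variances were used as an identifying assumption for acyclic structural equation models by Peters and B\"uhlmann~\cite{pb}.

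\section{A Local-Only Framework}

For a centered stationary series $x_i$, let $c_i(h)=\E[x_i^{(t+h)}x_i^{(t)}]$. Its \emph{local fit of order $r$} consists of the coefficients of the best linear predictor of $x_i^{(t)}$ from its previous $r$ values, together with the mean squared error. By the Yule--Walker equations, this is equivalent to $c_i(0),\dots,c_i(r)$. We consider procedures with three steps.
\begin{itemize}
\item \textbf{Local step:} Compute a local fit for each series, of order larger than the order $d$ of the joint model. Then discard the data.
\item \textbf{Clustering step:} Group the series by their shared autoregressive polynomial, as in~\cite{zp,hhh}.
\item \textbf{Inversion step:} In each group, find a VAR that reproduces the local fits.
\end{itemize}
The series need not be aligned in time, or even come from the same run of the system. Our subject is whether the inversion step has a unique answer.

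\section{Theoretical Results}

\textbf{VAR model:} Fix $m\ge2$ and $d\ge1$. One cluster evolves as the stationary solution of
\begin{equation}\label{eq:var}
x^{(t)}=\sum_{l=1}^dA_lx^{(t-l)}+z^{(t)},\qquad A_l\in\R^{m\times m}.
\end{equation}
In the notation of~\cite{pathak}, the entries $(A_l)_{ii}$ form $\theta_i$ and the entries $(A_l)_{ij}$ form $\gamma_{ij}$. We identify $A=(A_1,\dots,A_d)$ with the monic matrix polynomial
\[
L(s)=s^dI-\sum_{l=1}^dA_ls^{d-l},\qquad\text{and put}\qquad p(s)=\det L(s)=\sum_{j=0}^{md}p_js^j .
\]
\begin{assumption}\label{as:stable}
The model is stable: all roots of $p$ lie in the open unit disc.
\end{assumption}
\begin{assumption}\label{as:equal}
The innovations $z^{(t)}$ are i.i.d.\ $\mathsf N(0,vI_m)$, with $v>0$ unknown.
\end{assumption}
Assumption~\ref{as:equal} is the noise model of~\cite{pathak}. The parameter $\xi=(L,v)$ lies in $\cX=\R^{m^2d}\times(0,\infty)$. Its \emph{sign class} consists of the parameters $(SLS,v)$, where $S$ is diagonal with entries $\pm1$.

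On the unit circle, the spectral density of series $i$ is
\begin{equation}\label{eq:spec}
f_i(s)=\sum_{h\in\mathbf Z}c_i(h)s^{-h}=\frac{M_i(s)}{p(s)p(1/s)},\qquad
M_i(s)=v\sum_{j=1}^m\adj L(s)_{ij}\,\adj L(1/s)_{ij}.
\end{equation}
Each $M_i$ is a symmetric Laurent polynomial of degree at most $(m-1)d$. We obtain a polynomial map
\[
\varphi:\cX\to\cY,\qquad \varphi(L,v)=(p,M_1,\dots,M_m),
\]
where $\cY$ is the affine space of all such tuples with $p$ monic of degree $md$. It has dimension $m^2d+m$. The map $\varphi$ is defined without stability and is constant on sign classes.

\subsection{Algorithm for a Single Cluster}

\begin{algorithm}\label{alg}
\emph{Recovering a VAR from its marginals.} \textbf{Input:} estimates of $c_i(h)$ for $i\in[m]$ and $0\le h\le md$.
\begin{enumerate}
\item Solve equations~\eqref{eq:yw} below with $0\le k<d$ for a monic polynomial $\hat p$.
\item Extend the autocovariances by~\eqref{eq:yw} with $k<0$. For $|k|\le(m-1)d$, set $[s^k]\hat M_i=\sum_{j,j'}\hat p_j\hat p_{j'}\hat c_i(j-j'-k)$.
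\item Return a minimizer $\hat\xi\in\cX$ of $\|\varphi(\xi)-(\hat p,\hat M_1,\dots,\hat M_m)\|$.
\end{enumerate}
\end{algorithm}
The last step is nonconvex, and we make no claim about its running time.

\subsection{Overview of Guarantees}

Section~\ref{sec:scalar} shows that local fits of order $md$ generically determine $\varphi(\xi)$. Section~\ref{sec:unique} shows that $\varphi(\xi)$ generically determines the sign class of $\xi$. This is the main difficulty, since there are only $m-1$ more equations than unknowns. Section~\ref{sec:recover} combines the two results, and Section~\ref{sec:limits} describes their limits.

\subsection{Scalar Autoregressions of Order $md$}\label{sec:scalar}

\begin{lemma}\label{lem:lags}
Under Assumptions~\ref{as:stable} and~\ref{as:equal},
\begin{equation}\label{eq:yw}
\sum_{j=0}^{md}p_j\,c_i(j-k)=0\qquad\text{for all }i\in[m]\text{ and all integers }k<d.
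\end{equation}
For generic $A$, the $md$ equations with $0\le k<d$ form a nonsingular linear system for $p_0,\dots,p_{md-1}$.
\end{lemma}
These $md$ equations involve only lags up to $md$. Once $p$ is known, the remaining equations give all the autocovariances, and so $\varphi(\xi)$. The proof is in Appendix~\ref{app:other}.

\subsection{A Uniqueness Result for Matrix Polynomials}\label{sec:unique}

\begin{theorem}\label{thm:alg}
For generic $L$ and every $v>0$, the fiber of $\varphi:\cX\to\cY$ through $(L,v)$ is exactly the sign class of $(L,v)$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, has three ingredients. Let $\cY^\circ\subset\cY$ be the open set on which $[s^{(m-1)d}]M_i\ne0$ for at least one $i$.

\begin{lemma}\label{lem:proper}
The preimage under $\varphi$ of every compact subset of $\cY^\circ$ is compact.
\end{lemma}

\begin{proposition}\label{prop:walls}
The set of complex $L$ for which $d\varphi$ is not injective at $(L,1)$ has codimension at least two.
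\end{proposition}

\begin{proposition}\label{prop:anchor}
There is a point $\xi_0\in\varphi^{-1}(\cY^\circ)$ at which $d\varphi$ is injective and whose fiber is its sign class.
\end{proposition}

To see how these fit together, move $\xi$ along a generic path and follow a second solution. Lemma~\ref{lem:proper} stops it from leaving $\cX$. Proposition~\ref{prop:walls} stops it from merging with another solution and becoming complex. So it would persist all the way to $\xi_0$, where there is none.

\subsection{Recovering the Vector Autoregression}\label{sec:recover}

\begin{theorem}[Recovery from the local step]\label{thm:main}
Let $m\ge2$ and $d\ge1$, and consider models~\eqref{eq:var} satisfying Assumptions~\ref{as:stable} and~\ref{as:equal}. For generic $A$ and every $v>0$, the following hold.
\begin{enumerate}
\item[(a)] If $(A',v')$ is any such model with the same local fits of order $md$, then $v'=v$, and there is a diagonal sign matrix $S$ with $A'_l=SA_lS$ for all $l$.
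\item[(b)] For each $r<md$, the models with the same local fits of order $r$ include a manifold through $(A,v)$ of dimension at least $m^2d+1-m(r+1)\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (a), both determinants solve the same nonsingular system from Lemma~\ref{lem:lags}. So the two models have the same image under $\varphi$, and Theorem~\ref{thm:alg} applies. In (b), the autocovariances up to lag $r$ are $m(r+1)$ rational functions of $m^2d+1$ parameters. Apply the constant rank theorem at a point where their Jacobian has maximal rank.
\end{proof}

The competing model in (a) need not be generic. The marginals thus fix every $\theta_i$ exactly, along with the magnitude of every directed effect at every lag.

\begin{corollary}\label{cor:rate}
Fix a generic stable $A$ and $v>0$. Suppose that each series is observed on its own window of length $T$, from the same run or from different runs. Applied to the sample autocovariances, Algorithm~\ref{alg} returns a point within $O_P(T^{-1/2})$ of the sign class of $(A,v)$.
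\end{corollary}

\begin{corollary}\label{cor:clusters}
Let $n$ series be split into unknown clusters of size at most $m$, each following~\eqref{eq:var} with Assumption~\ref{as:equal}. Suppose that the within-cluster coefficients have a joint density and are conditioned on stability. Then a fixed rule, applied to the $n$ local fits of order $(2m-1)d$, almost surely returns the partition and the sign class of every cluster.
\end{corollary}
Corollary~\ref{cor:clusters} covers the nondegenerate Gaussian priors of~\cite{pathak}. Its clustering part is the classical shared-polynomial argument~\cite{zp,hhh}. The new part is the recovery of the coefficients.

\subsection{Limits of the Local Step}\label{sec:limits}

We first relax Assumption~\ref{as:equal}.

\begin{proposition}\label{prop:unequal}
Suppose that the innovation covariance is an unknown positive diagonal matrix. Then generically only finitely many stable models share the same marginal laws. However, on a nonempty open set of stable models, at least $2^{(m-1)(m-2)/2}$ sign classes share them. If the covariance is unrestricted, then generically a continuum of models shares them.
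\end{proposition}

Next we compare precision, with $v$ held fixed. Suppose each series is recorded on its own independent run. By Whittle's formula~\cite{whittle}, the limiting Fisher information per time step is the first quadratic form below. The second is the information in a joint recording.
\[
\mathcal I_{\rm loc}(\dot A)=\frac1{4\pi}\sum_{i=1}^m\int_{-\pi}^{\pi}\Big(\frac{\dot f_i}{f_i}\Big)^2(e^{\mathrm i\omega})\,d\omega,
\qquad
\mathcal I_{\rm joint}(\dot A)=\frac1v\,\E\Big\|\sum_l\dot A_lx^{(t-l)}\Big\|_2^2 .
\]

\begin{proposition}\label{prop:fisher}
Suppose that $\sum_l\rho^{-l}\|A_l\|_{\rm op}\le1/2$ for some $\rho\in(0,1)$. With respect to the Frobenius norm, every eigenvalue of $\mathcal I_{\rm joint}$ is at least $4/9$. For $0\le r<md$, the $(mr+1)$-th largest eigenvalue of $\mathcal I_{\rm loc}$ is at most $1296\,\rho^{2(r-d)}$.
\end{proposition}
Taking $r=md-1$ gives an eigenvalue of at most $1296\,\rho^{2(m-1)d-2}$. The corollaries and these two propositions are proved in Appendix~\ref{app:other}.

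\section{Examples}

\paragraph{Two series and one lag.} For $A_1=\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)$ we have $p=s^2-(a+e)s+ae-bc$ and
\[
M_1=v\big(1+e^2+b^2-e(s+s^{-1})\big),\qquad M_2=v\big(1+a^2+c^2-a(s+s^{-1})\big).
\]
If $a+e\ne0$, the coefficients of $s$ give $v$, $a$ and $e$. The constant terms then give $b^2$, $c^2$ and $bc$.

\paragraph{Genericity is needed.} Let $d=1$, and let $A_1$ be $a\in(0,1)$ times the permutation matrix of an $m$-cycle. Then $c_i(h)=va^{|h|}/(1-a^2)$ if $m$ divides $h$, and $c_i(h)=0$ otherwise. All $(m-1)!$ cycles give the same marginals.

\paragraph{Feedback helps.} Let $m=2$, $d\ge2$ and $\gamma_{12}=0$. The marginals depend on the filter $\gamma_{21}$ only through its modulus on the unit circle, so reversing its lags changes nothing. This is the usual ambiguity of phase retrieval. By Theorem~\ref{thm:main}, it disappears in a generic model with feedback.

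\section{Conclusions}

With a common innovation variance, the marginal laws of a generic VAR determine its joint law up to the signs of the series. The local step captures this information exactly when its order reaches $md$. Some of the information is exponentially faint, which explains the value of a global step. We have not described the exceptional set explicitly, nor given an efficient method for the inversion step.

\appendix

\section{Proof of the uniqueness result}\label{app:main}

We use the following standard facts about semialgebraic sets~\cite{bcr}. Their images under polynomial maps are semialgebraic and of no larger dimension, with equality if the fibers are finite. A discrete one is finite. One of measure zero lies in the zero set of a nonzero polynomial. Removing one of codimension at least two from a connected open set leaves it connected.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
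Let $N=m^2d+1$, and let $\mathcal C\subset\cX$ be the set where $d\varphi$ is not injective. Membership does not depend on $v$, so $\dim\mathcal C\le N-2$ by Proposition~\ref{prop:walls}. Put
\[
\cX^\circ=\varphi^{-1}\big(\cY^\circ\setminus\varphi(\mathcal C)\big).
\]
By Lemma~\ref{lem:proper}, $\varphi(\mathcal C)\cap\cY^\circ$ is closed in $\cY^\circ$, so $\cX^\circ$ is open.

We claim that $\cX^\circ$ is connected. Since $\adj L$ is monic of degree $(m-1)d$,
\begin{equation}\label{eq:top}
[s^{(m-1)d}]M_i=v\,\adj L(0)_{ii}.
\end{equation}
So outside $\varphi^{-1}(\cY^\circ)$, all principal $(m-1)$-minors of $A_d$ vanish. These are $m\ge2$ pairwise coprime polynomials, so this set has dimension at most $N-2$. The restriction of $\varphi$ to $\cX\setminus\mathcal C$ has discrete, hence finite, fibers. Therefore $\varphi^{-1}(\varphi(\mathcal C))$ also has dimension at most $N-2$. The claim follows.

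Fix $\xi\in\cX^\circ$. Its fiber avoids $\mathcal C$, so it is a finite set $\{\xi_1,\dots,\xi_r\}$. By the analytic rank theorem, the $\xi_j$ have disjoint neighborhoods $V_j$ such that $\varphi$ maps $V_j$ bijectively onto the zero set of an analytic map $F_j$ defined near $\varphi(\xi)$. By Lemma~\ref{lem:proper}, all preimages of points near $\varphi(\xi)$ lie in $\bigcup_jV_j$. Hence, for $\xi'$ in a small ball around $\xi$,
\[
\#\varphi^{-1}(\varphi(\xi'))=\#\{j:F_j(\varphi(\xi'))=0\}.
\]
Each analytic map $F_j\circ\varphi$ vanishes either on the whole ball or on a null set. So the size of the fiber equals some $\nu(\xi)\le r$ almost everywhere in the ball. The function $\nu$ is locally constant, and therefore constant on $\cX^\circ$.

The point $\xi_0$ of Proposition~\ref{prop:anchor} lies in $\cX^\circ$, because $\mathcal C$ is invariant under sign changes. Thus $\nu\le2^{m-1}$. Almost every sign class has exactly $2^{m-1}$ elements, so almost every fiber is a sign class. The exceptional set is semialgebraic, null, and invariant under rescaling $v$. This proves the theorem.
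\end{proof}

\subsection{Proof of Lemma~\ref{lem:proper}}

Let $\varphi(L,v)$ range over a compact subset of $\cY^\circ$. The constant term of $M_i$ is $v$ times the sum of the squares of all coefficients in row $i$ of $\adj L$, and one of these coefficients is $1$. So $v$ and $\sqrt v\adj L$ are bounded. The quantities~\eqref{eq:top} are then $O(\sqrt v)$, which bounds $v$ away from zero. Hence $\adj L$ is bounded. As $\adj L$ is monic, the identity $L\adj L=pI$ expresses the coefficients of $L$ recursively as polynomials in those of $p$ and $\adj L$. So $L$ is bounded too.\qed

\subsection{Expansion around uncoupled series}

Parameters are now complex unless stated otherwise. For $\kappa\in\C$ write $f^*(s)=f(\kappa/s)$. In particular $f^*=f(0)$ when $\kappa=0$. Define $\varphi_\kappa$ by replacing $1/s$ with $\kappa/s$ in the formula for $M_i$, so that $\varphi_1=\varphi$. This map is polynomial in $(\kappa,L,v)$, with values in a fixed finite-dimensional space. For $t\ne0$, the scaling
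\begin{equation}\label{eq:scale}
(\kappa,A_1,\dots,A_d)\mapsto(t^2\kappa,\,tA_1,\dots,t^dA_d)
\end{equation}
replaces $p(s)$ by $t^{md}p(s/t)$ and $M_i(s)$ by $t^{2(m-1)d}M_i(s/t)$. So all $\varphi_\kappa$ with $\kappa\neq0$ agree up to linear changes of coordinates.

Let $D=\diag(\ell_1,\dots,\ell_m)$, with each $\ell_i$ monic of degree $d$, and let $P=\prod_i\ell_i$. Let $\Delta=\diag(\Delta_i)$ and $E=(e_{ij})$ have polynomial entries of degree less than $d$, with $e_{ii}=0$. We call $(e_{ij},e_{ji})$ a \emph{pair} of $E$. For $\zeta=(\Delta,E,u)$ with $u$ a scalar, define
\[
\Psi^\eps(\zeta)=\eps^{-2}\big[\varphi_\kappa(D+\eps E+\eps^2\Delta,\,1+\eps^2u)-\varphi_\kappa(D,1)\big].
\]
The determinant and the diagonal of the adjugate have no term of order $\eps$, and the other entries of the adjugate are $O(\eps)$. Hence $\Psi^\eps(\zeta)$ is polynomial in $(\eps,\kappa,D,\zeta)$.

When $P^*\not\equiv0$, we record a vector $(\dot p,\dot M_1,\dots,\dot M_m)$ of the target by the rational functions
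\[
\psi_0=\dot p/P,\qquad \psi_i=\ell_i\ell_i^*\dot M_i/(PP^*)-\psi_0-\psi_0^*\quad(i\in[m]).
\]
This injective linear map is the linearization, at $\varphi_\kappa(D,1)$, of $p/P$ and $\ell_i\ell_i^*M_i/(pp^*)$. Put $U_{ij}=e_{ij}/\ell_j$, $\delta_i=\Delta_i/\ell_i$ and $W=(I+\eps U+\eps^2\diag(\delta_i))^{-1}$. Then
\[
p/P=\det W^{-1},\qquad \ell_i\ell_i^*M_i/(pp^*)=(1+\eps^2u)\sum_jW_{ij}W_{ij}^* .
\]
The error of the linearization is $O(\eps^4)$. Expanding $W$ as a geometric series, we find that $\Psi^0(\zeta)$ has coordinates
\begin{equation}\label{eq:second}
\psi_0=\sum_i\delta_i-\sum_{i<j}U_{ij}U_{ji},\qquad
\psi_i=u+h_i+h_i^*+\sum_jU_{ij}U_{ij}^*,\qquad h_i=\sum_jU_{ij}U_{ji}-\delta_i .
\end{equation}
The coefficient of $\eps$ in $\Psi^\eps(\zeta)$ has coordinates $\psi_0=\frac13\tr U^3$ and
\begin{equation}\label{eq:third}
\psi_i=-\sum_{j,k}\Big[U_{ij}U_{jk}U_{ki}+(U_{ij}U_{jk}U_{ki})^*+U_{ik}U_{kj}U_{ij}^*+(U_{ik}U_{kj})^*U_{ij}\Big].
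\end{equation}
Only distinct $i,j,k$ contribute. Therefore
\begin{equation}\label{eq:structure}
\Psi^\eps(\zeta)=\Lambda(\Delta,u)+\sum_{i<j}Q_{ij}(E)+\eps\sum_\tau C_\tau(E)+O(\eps^2).
\end{equation}
Here $\Lambda$ is linear, and $Q_{ij}=Q_{ji}$ is homogeneous quadratic in the pair $\{i,j\}$. The index $\tau$ runs over three-element subsets of $[m]$, and $C_\tau$ is linear in each of the three pairs within $\tau$.

Write $J(E)$ for the differential of $\Psi^0$ at $\zeta$. It depends only on $(\kappa,D,E)$. By~\eqref{eq:structure}, multiplying each pair of $E$ by its own nonzero scalar changes neither the image nor the injectivity of $J(E)$.

\subsection{Auxiliary rank computations}

The \emph{reference point} is $\kappa=0$ and $\ell_i=s^d-i$. There, let $[f]_j$ be the sum of the principal parts of $f$ at the roots of $\ell_j$. Consider the linear functions
\[
R_{ij}=\ell_i\ell_j\big([\psi_i]_j+[\psi_j]_i\big),\qquad \omega_i=\psi_i(0)-2\psi_i(\infty).
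\]
Put $w_{ij}=U_{ij}(0)=-e_{ij}(0)/j$. By~\eqref{eq:second}, their values on $\Psi^0(\zeta)$ are
\begin{equation}\label{eq:R}
R_{ij}=e_{ij}e_{ji}+w_{ij}\ell_ie_{ij}+w_{ji}\ell_je_{ji},\qquad \omega_i=\sum_jw_{ij}^2-u .
\end{equation}
In particular,
\begin{equation}\label{eq:Rcoef}
R_{ij}(0)=ij\,(w_{ij}^2+w_{ij}w_{ji}+w_{ji}^2),\qquad
[s^d]R_{ij}=[s^d](e_{ij}e_{ji})-jw_{ij}^2-iw_{ji}^2 .
\end{equation}

Call a pair \emph{regular} if $(\dot e_{ij},\dot e_{ji})\mapsto\dot R_{ij}$ is injective. A kernel vector of $J(E)$ vanishes on every regular pair. If it has $\dot E=0$, then it is zero: $\dot\omega_i=0$ gives $\dot u=0$, and $\dot\psi_0=0$ gives $\dot\Delta=0$ because the $\ell_i$ are pairwise coprime.

At the pair $(1,0)$ we have $\dot R_{ij}=\dot e_{ji}-j^{-1}\ell_i\,(\dot e_{ij}+\dot e_{ij}(0))$. Division by $\ell_i$ shows that this pair is regular. Call $E$ a \emph{tournament} if every pair is $(1,0)$ or $(0,1)$. At the reference point, $J(E)$ is thus injective for every tournament.

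\begin{lemma}\label{lem:codim}
At the reference point, the set of $E$ for which $J(E)$ is not injective has codimension at least two.
\end{lemma}
\begin{proof}
Irregularity of a pair is a nontrivial algebraic condition on that pair alone. So having two irregular pairs has codimension at least two. Suppose that only $\{i,j\}$ is irregular. Write $(a,b)=(e_{ij},e_{ji})$, $(\alpha,\beta)=(w_{ij},w_{ji})$, $\tilde a=a+\beta\ell_j$ and $\tilde b=b+\alpha\ell_i$. By~\eqref{eq:R}, a nonzero kernel vector gives a nonzero solution $(\dot a,\dot b)$ of
\begin{equation}\label{eq:pair}
\dot R_{ij}=\dot a\tilde b+\dot b\tilde a+\dot\alpha\ell_ia+\dot\beta\ell_jb=0,\qquad\alpha\dot\alpha=\beta\dot\beta .
\end{equation}
Let $K$ be the algebraic set of $(a,b)$ for which such a solution exists. It suffices to show that $K$ has codimension at least two.

By~\eqref{eq:Rcoef}, a solution satisfies $(2\alpha+\beta)\dot\alpha+(\alpha+2\beta)\dot\beta=0$. Together with $\alpha\dot\alpha=\beta\dot\beta$, this forces $\dot\alpha=\dot\beta=0$ unless $\alpha^2+4\alpha\beta+\beta^2=0$. So $K$ lies in the union of the hyperplanes $\beta=(-2\pm\sqrt3)\alpha$ and the algebraic cone $K_0$ on which
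\begin{equation}\label{eq:K0}
\dot a\tilde b+\dot b\tilde a=0,\qquad\dot a(0)=\dot b(0)=0
\end{equation}
has a nonzero solution.

\emph{Neither hyperplane is contained in $K$.} Take $a,b$ constant, with $\alpha=1$ and $\beta=-2\pm\sqrt3$. The coefficient of $s^d$ in~\eqref{eq:pair} gives $j\alpha\dot\alpha+i\beta\dot\beta=0$, so $\dot\alpha=\dot\beta=0$. The polynomials $\tilde a=\beta s^d-j(\alpha+\beta)$ and $\tilde b=\alpha s^d-i(\alpha+\beta)$ have degree $d$. They are coprime, since $\alpha+\beta\neq0$ and $i\beta\ne j\alpha$. Hence $\dot a=\dot b=0$.

\emph{The cone $K_0$ has codimension at least two.} It is empty if $d=1$. For $d\ge2$, it suffices to find a two-dimensional subspace that meets $K_0$ only at the origin. Take $a=\alpha(s-j)$ and $b=-i\beta$, with $(\alpha,\beta)\ne0$. Then
\[
\tilde a=\beta s^d+\alpha s-j(\alpha+\beta),\qquad\tilde b=\alpha s^d-i(\alpha+\beta)\not\equiv0 .
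\]
We show that~\eqref{eq:K0} forces $\dot b=0$, and hence $\dot a=0$.
\begin{itemize}
\item If $\alpha=0$, then $\tilde b$ is constant and $\deg\tilde a=d$. Comparing degrees gives $\dot b=0$.
\item If $\alpha\ne0$ and $\alpha+\beta=0$, then $s^{d+1}$ divides $\dot a\tilde b$, while $\tilde a$ has a simple zero at $0$. So $s^d$ divides $\dot b$.
\item Otherwise $\tilde b$ has $d$ distinct nonzero roots. At most one is a root of $\tilde a$, since $\tilde a-(\beta/\alpha)\tilde b$ has degree one. So $\dot b$ vanishes at $d-1$ of them, and also at $0$.\qedhere
\end{itemize}
\end{proof}

The next lemma allows almost any $(\kappa,D)$, for one choice of $E$. List the roots of $P$ with multiplicity as $\lambda_1,\dots,\lambda_{md}$. A \emph{coincidence} is the vanishing of one of
\begin{equation}\label{eq:coinc}
\lambda_k,\qquad\lambda_k-\lambda_l\ \ (k<l),\qquad\lambda_k\lambda_l-\kappa\ \ (k\le l).
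\end{equation}

\begin{lemma}\label{lem:coinc}
If $(\kappa,D)$ has at most one coincidence, then $J(E)$ is injective for some $E$.
\end{lemma}
\begin{proof}
We cannot have $\kappa=P(0)=0$, so $P^*\not\equiv0$ and~\eqref{eq:second} applies. After relabelling the series, there are two cases. In case A, the coincidence, if any, involves only roots of $\ell_1$. In case B, it involves a root of $\ell_1$ and a root $\mu$ of $\ell_m$. Call the roots that are not involved \emph{free}. A free root is a nonzero simple root of $P$, and $P^*$ does not vanish there. So all starred functions below are regular at free roots.

Take $e_{ij}=1$ for $i>j$ and $e_{ij}=0$ for $i<j$, and consider a kernel vector. Put
\[
k_{ij}=k_{ji}=\frac{\dot e_{ij}}{\ell_i\ell_j}\quad(i<j),\qquad q_{ij}=\frac{\dot e_{ij}+\dot e_{ij}^*}{\ell_j\ell_j^*}\quad(j<i).
\]
Then $\dot h_i=\sum_{j\ne i}k_{ij}-\dot\delta_i$, and differentiating~\eqref{eq:second} gives
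\begin{align}
\textstyle\sum_i\dot\delta_i&=\textstyle\sum_{i<j}k_{ij},\label{eq:k0}\\
\textstyle\dot u+\dot h_i+\dot h_i^*+\sum_{j<i}q_{ij}&=0\qquad(i\in[m]).\label{eq:ki}
\end{align}

\emph{Step 1.} Let $i<j<m$. The roots of $\ell_j$ are free, and $k_{ij}$ is the only term of~\eqref{eq:ki} that can have a pole at them. So $\dot e_{ij}=0$. For $i<m$ we now have $\dot h_i=(\dot e_{im}-\dot\Delta_i\ell_m)/(\ell_i\ell_m)$. This function vanishes at infinity, and it is identically zero only if $\dot e_{im}=\dot\Delta_i=0$.

\emph{Step 2.} Since $\dot u+\dot h_1+\dot h_1^*=0$, the function $\dot h_1$ has no pole at a free root. By~\eqref{eq:k0},
\[
\dot h_1=\sum_{i>1}\dot\delta_i-\sum_{1<i<m}k_{im},
\]
so it has no pole at a root of $\ell_1$ that is not shared with $\ell_m$. Its only possible pole is therefore $\mu$, in case B. In that case $\mu\ne0$ and $\kappa/\mu\ne\mu$, so $\dot h_1^*$ is regular at $\mu$, and hence so is $\dot h_1$. Thus $\dot h_1=0$ and $\dot u=0$.

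\emph{Step 3.} Let $1<i<m$. By~\eqref{eq:ki}, $\dot h_i$ has no pole at a free root of $\ell_i\ell_m$. So $\dot h_i=0$ in case A, and $\dot h_i=c/(s-\mu)$ in case B. In case B no root is zero, so each $q_{ij}$ vanishes at infinity. Letting $s\to\infty$ in~\eqref{eq:ki} gives $c/\mu=0$. Hence all $k_{ij}$ vanish and $\dot\Delta_i=0$ for $i<m$. Then~\eqref{eq:k0} gives $\dot\Delta_m=0$.

\emph{Step 4.} We are left with $\sum_{j<i}q_{ij}=0$. For $1<j<i$, the numerator $\dot e_{ij}+\dot e_{ij}^*$ must vanish at the $d$ roots of $\ell_j$. It is a polynomial of degree less than $d$ in $s+\kappa/s$, and $s+\kappa/s$ takes distinct values at these roots. So $q_{ij}=0$, and then $q_{i1}=0$ too. Finally, $\dot e_{ij}+\dot e_{ij}^*=0$ implies $\dot e_{ij}=0$, by comparing the nonnegative powers of $s$.
\end{proof}

Call $(\kappa,D,E)$ \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] $J(E)$ is injective.
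\item[(G2)] If $\im J(E')\subset\im J(E)$, then each pair of $E'$ is a scalar multiple of the corresponding pair of $E$.
\item[(G3)] $\sum_{\tau\in\mathcal T}C_\tau(E)\notin\im J(E)$ for every nonempty set $\mathcal T$ of triples.
\end{enumerate}

\begin{lemma}\label{lem:good}
For $\kappa=1$, the good $(D,E)$ form a nonempty Zariski-open set.
\end{lemma}
\begin{proof}
Condition (G1) is Zariski-open in $(\kappa,D,E)$. Where it holds, (G3) is open for each $\mathcal T$. So is (G2): the inclusion is a linear system in $E'$ with coefficients polynomial in $(\kappa,D,E)$, and (G2) says that its solution space has the least possible dimension, $\binom m2$. All these conditions are invariant under~\eqref{eq:scale}, and finitely many nonempty Zariski-open sets have a common point with $\kappa\neq0$. So it suffices to satisfy each condition, together with (G1), at the reference point.

For a tournament $E$, define the linear functions
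\[
y_i=\omega_i+\sum_{j:\,e_{ij}=1}j^{-1}[s^d]R_{ij}.
\]
By~\eqref{eq:R} and~\eqref{eq:Rcoef}, $y_i(J(E)\dot\zeta)=-\dot u$ for every $i$. So each $y_i-y_j$ annihilates $\im J(E)$.

For (G2), suppose that $e_{ij}=1$. On a pair $a=\sum_ka_ks^k$, $b=\sum_kb_ks^k$ in positions $(i,j)$ and $(j,i)$, the same formulas give
\[
(y_i-y_j)\circ Q_{ij}=\frac1j\Big(\sum_{k=1}^{d-1}a_kb_{d-k}-\frac{i+j}{i^2}\,b_0^2\Big).
\]
If $\im J(E')\subset\im J(E)$, the gradient of this quadratic form vanishes at $(e'_{ij},e'_{ji})$. That happens only at multiples of $(1,0)$.

For (G3), relabel so that $\tau=\{1,2,3\}$ belongs to $\mathcal T$. Take a tournament with $e_{12}=e_{23}=e_{31}=1$, and put
\[
g=\frac1{\ell_1\ell_2\ell_3}=\frac1{2\ell_1}-\frac1{\ell_2}+\frac1{2\ell_3}.
\]
By~\eqref{eq:third}, $C_\tau(E)$ has $\psi_i=-g-g(0)$ for $i\in\tau$, and $\psi_i=0$ for $i>3$. On this vector every $\omega_i$ vanishes, and so does $R_{ij}$ unless $i,j\in\tau$. Moreover $R_{12}=\ell_1-\ell_2/2$ and $R_{23}=\ell_3-\ell_2/2$. Hence $y_1=1/4$ and $y_2=1/6$, so $C_\tau(E)\notin\im J(E)$. Now multiply every pair not within $\tau$ by $\eta\ne0$. This preserves $\im J(E)$, while the sum over $\mathcal T$ tends to $C_\tau(E)$ as $\eta\to0$. So (G3) holds for this $\mathcal T$ when $\eta$ is small.
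\end{proof}

\subsection{Proof of Proposition~\ref{prop:walls}}

We use the following fact twice. If a variable does not divide a complex polynomial, then the zeros of the polynomial at which that variable is nonzero are dense among all its zeros.

Suppose that $d\varphi$ fails to be injective on the zero set of a nonconstant polynomial $g(A)$. Give the entries of $A_l$ weight $l$, let $r>0$ be the weighted degree of $g$, and put
\[
G(t,A)=t^rg(t^{-1}A_1,\dots,t^{-d}A_d).
\]
With $t$ of weight one, $G$ is a weighted homogeneous polynomial of degree $r$, and $t$ does not divide it. By~\eqref{eq:scale}, $d\varphi_{t^2}$ is not injective at the zeros of $G$ with $t\ne0$. Failure of injectivity is a closed condition, so this holds at all zeros of $G$.

Write $G(t,D+\eps E)=\eps^k\big(G_0(t,D,E)+O(\eps)\big)$ with $G_0\not\equiv0$. Then $G_0$ is homogeneous of degree $k$ in $E$. At each zero of $\eps^{-k}G(t,D+\eps E)$ with $\eps\ne0$, the differential of $\Psi^\eps$ at $(0,E,0)$ is not injective, where $\kappa=t^2$. Passing to $\eps=0$ gives
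\begin{equation}\label{eq:G0}
G_0(t,D,E)=0\quad\Longrightarrow\quad J(E)\text{ is not injective at }(t^2,D).
\end{equation}

If $k>0$, then at the reference point $G_0$ is either zero or a form of positive degree in $E$. Its zero set has codimension at most one, contradicting Lemma~\ref{lem:codim}.

If $k=0$, then $G_0=G(t,D)$ does not involve $E$. It is a nonzero form of degree $r>0$ in $(t,\lambda_1,\dots,\lambda_{md})$, so it vanishes on a hypersurface. With $\kappa=t^2$, the polynomials~\eqref{eq:coinc} are pairwise coprime. Hence some point of this hypersurface has at most one coincidence. At that point~\eqref{eq:G0} contradicts Lemma~\ref{lem:coinc}.\qed

\subsection{Proof of Proposition~\ref{prop:anchor}}

Now $\kappa=1$ and parameters are real. We begin with an uncoupled system that has roots on the unit circle. It is not stable, but it belongs to $\cX$.

\begin{lemma}\label{lem:rigid}
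There is a real diagonal $D^\flat$ with $\varphi(D^\flat,1)\in\cY^\circ$ such that (a) the fiber through $(D^\flat,1)$ is a single point, and (b) for $D=D^\flat$, the only real zero of $\Psi^0$ is $\zeta=0$.
\end{lemma}
\begin{proof}
Choose pairwise coprime real monic polynomials $o_1,\dots,o_m$ of degree $2\lfloor d/2\rfloor$, whose roots are simple, nonreal and on the unit circle. For even $d$, let $\ell_i=o_i$. For odd $d$, let $\ell_i=(s-\mu_i)o_i$, where $0<\mu_1<\dots<\mu_m<1$. No root is zero, so the image lies in $\cY^\circ$ by~\eqref{eq:top}.

(a) Suppose that $\varphi(L,v)=\varphi(D^\flat,1)$, and let $\lambda$ be a root of $o_j$. On the unit circle, $M_i=|P/\ell_i|^2$ equals $v$ times the squared norm of row $i$ of $\adj L$. So row $j$ of $\adj L(\lambda)$ is nonzero and all other rows vanish. Since $L(\lambda)\adj L(\lambda)=0$, column $j$ of $L(\lambda)$ vanishes. Hence $L=L_1\diag(o_j)$, where $L_1$ is monic of degree $0$ or $1$. For even $d$ this gives $L=D^\flat$, and then $v=1$.

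For odd $d$, write $L_1=sI-B$. Then $(L_1,v)$ and $(\diag(s-\mu_i),1)$ have the same image under the map $\varphi$ for order one. Summing~\eqref{eq:top} over $i$ gives
\[
v\tr\adj L_1(0)=v\,(\det L_1)'(0).
\]
The derivative of $\det L_1=\prod_i(s-\mu_i)$ at $0$ is nonzero, so comparing the two parameters gives $v=1$.

For $|s|=1$, the positive definite matrix $L_1^{-1}(L_1^{-1})^{\mathsf H}$ now has diagonal entries $|s-\mu_i|^{-2}$, and its determinant is their product. By the equality case of Hadamard's inequality it is diagonal. So is its inverse, $I+B^\T B-\bar sB-sB^\T$. As this holds on the whole circle, $B$ is diagonal. Then $|s-B_{ii}|=|s-\mu_i|$ gives $B_{ii}=\mu_i$.

(b) Suppose that all the functions in~\eqref{eq:second} vanish. At a root $\lambda$ of $o_j$, with $j\ne i$, the only term of $\psi_i$ that can have a double pole is $U_{ij}U_{ij}^*$. So $|e_{ij}(\lambda)|^2=0$, and $o_j$ divides $e_{ij}$. For even $d$ this gives $E=0$. For odd $d$ it gives $U_{ij}=g_{ij}/(s-\mu_j)$ with $g_{ij}$ real. The residue of $\psi_i$ at $\mu_j$ is then
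\[
\frac{g_{ij}g_{ji}}{\mu_j-\mu_i}+\frac{\mu_j\,g_{ij}^2}{1-\mu_j^2}=0 .
\]
Adding the same equation with $i$ and $j$ exchanged cancels the first term, and gives $g_{ij}=g_{ji}=0$. So $E=0$ in both cases. Then $\psi_0=0$ gives $\Delta=0$, and $\psi_i=0$ gives $u=0$.
\end{proof}

We now find $\xi_0$ among the weakly coupled systems near $D^\flat$.

\paragraph{Step 1: competitors are weakly coupled.} By Lemma~\ref{lem:rigid}(b) and compactness, there are $c,\eps_0>0$ and a neighborhood $\mathcal N$ of $D^\flat$ with the following property. If $D\in\mathcal N$, $0\le\eps\le\eps_0$ and $\|\Delta\|+\|E\|^2+|u|=1$, then $\|\Psi^\eps(\zeta)\|\ge c$.

Split any parameter as $\xi'=(D'+E',v')$, with $D'$ its diagonal part. Put $\varrho_D(\xi')=\|D'-D\|+\|E'\|^2+|v'-1|$. Taking $\eps^2=\varrho_D(\xi')$ above gives
\begin{equation}\label{eq:growth}
\|\varphi(\xi')-\varphi(D,1)\|\ge c\,\varrho_D(\xi')
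\end{equation}
whenever $\varrho_D(\xi')\le\eps_0^2$. By Lemmas~\ref{lem:proper} and~\ref{lem:rigid}(a), $\xi'$ tends to $(D^\flat,1)$ when $\varphi(\xi')$ tends to $\varphi(D^\flat,1)$. So, after shrinking $\mathcal N$, we have $\varphi(D,1)\in\cY^\circ$ for all $D\in\mathcal N$, and~\eqref{eq:growth} holds for every $\xi'\in\cX$ whose image is close enough to $\varphi(D,1)$.

\paragraph{Step 2: second order fixes each pair up to sign.} By Lemma~\ref{lem:good}, we may fix a real $D\in\mathcal N$ for which generic $E$ is good. Let $Z$ be the Zariski closure of the complex image of $\Psi^0$. It is irreducible, and has dimension $m^2d+1$ by (G1). It is invariant under translation by $\im\Lambda$, so whether $\Psi^0(\zeta)$ is a smooth point of $Z$ depends only on $E$. Fix a real good $E$ for which it is smooth, and put $\zeta=(0,E,0)$. The tangent space of $Z$ at $\Psi^0(\zeta)$ is then $\im J(E)$.

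Suppose that $\Psi^0(\zeta')=\Psi^0(\zeta)$, where $\zeta'=(\Delta',E',u')$. The same tangent space contains $\im J(E')$. By (G2), $e'_{ij}=\pi_{ij}e_{ij}$ for scalars $\pi_{ij}=\pi_{ji}$. By~\eqref{eq:structure},
\[
0=\Psi^0(\zeta')-\Psi^0(\zeta)=J(E)\Big(\Delta',\ \big(\tfrac12(\pi_{ij}^2-1)e_{ij}\big)_{ij},\ u'\Big).
\]
By (G1), $J(E)$ is injective and no pair of $E$ is zero. So $\Delta'=0$, $u'=0$ and $\pi_{ij}=\pm1$. Denote this point by $\zeta^\pi$.

\paragraph{Step 3: third order aligns the signs.} Let $\xi_\eps=(D+\eps E,1)$. For small $\eps>0$ we have $\varphi(\xi_\eps)\in\cY^\circ$, and $d\varphi$ is injective at $\xi_\eps$ by (G1). Suppose that, along some sequence $\eps\to0$, the fiber through $\xi_\eps$ contains a point outside its sign class. Since $\varphi(\xi_\eps)-\varphi(D,1)=O(\eps^2)$, inequality~\eqref{eq:growth} lets us write that point as $(D+\eps E_\eps+\eps^2\Delta_\eps,1+\eps^2u_\eps)$, with $\zeta_\eps=(\Delta_\eps,E_\eps,u_\eps)$ bounded. It satisfies $\Psi^\eps(\zeta_\eps)=\Psi^\eps(\zeta)$. By Step~2, a subsequence of $\zeta_\eps$ converges to some $\zeta^\pi$.

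Let $J^\pi$ be the differential of $\Psi^0$ at $\zeta^\pi$. It is injective, with image $\im J(E)$. Let $\mathcal T$ be the set of triples with $\pi_{ij}\pi_{jk}\pi_{ik}=-1$. By~\eqref{eq:structure},
\begin{equation}\label{eq:final}
(J^\pi+o(1))(\zeta_\eps-\zeta^\pi)=\Psi^\eps(\zeta)-\Psi^\eps(\zeta^\pi)=2\eps\sum_{\tau\in\mathcal T}C_\tau(E)+O(\eps^2).
\end{equation}
Hence $\zeta_\eps-\zeta^\pi=O(\eps)$. Dividing by $\eps$ and passing to the limit shows that $\sum_{\tau\in\mathcal T}C_\tau(E)\in\im J(E)$. By (G3), $\mathcal T$ is empty.

It follows that $\pi_{ij}=S_iS_j$, where $S_1=1$ and $S_j=\pi_{1j}$. Conjugating the competitors by $\diag(S_i)$, we may assume that $\zeta^\pi=\zeta$. The middle expression in~\eqref{eq:final} is then exactly zero, so $\zeta_\eps=\zeta$ for small $\eps$. This is a contradiction. We may therefore take $\xi_0=\xi_\eps$ for any sufficiently small $\eps>0$.\qed

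\section{Remaining proofs}\label{app:other}

\begin{proof}[Proof of Lemma~\ref{lem:lags}]
By~\eqref{eq:spec}, $pf_i=s^{md}M_i(s)/(s^{md}p(1/s))$. The denominator has no zero in the closed unit disc, and the numerator is a polynomial divisible by $s^d$. So $[s^k](pf_i)=0$ for all $k<d$, which is~\eqref{eq:yw}.

The autocovariances are $v$ times rational functions of $A$, by the Lyapunov equation for the companion matrix. So it suffices to prove nonsingularity at one stable point. Take $L=\diag(\ell_i)$ with the $\ell_i$ stable and pairwise coprime. A null vector of the system is a polynomial $q$ of degree less than $md$ with $[s^k](qf_i)=0$ for all $i$ and $0\le k<d$.

Since $f_i=v/(\ell_i(s)\ell_i(1/s))$, every polynomial multiple of $\ell_i$ satisfies the equations with index $i$. So the remainder of $q$ modulo $\ell_i$ satisfies them too. For that remainder they form a $d\times d$ system with the positive definite matrix $(c_i(j-k))$, so it is zero. Thus every $\ell_i$ divides $q$, and $q=0$.
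\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Generically, the conclusions of Lemma~\ref{lem:lags} and Theorem~\ref{thm:alg} hold at $\xi$, $d\varphi$ is injective there, and $y=\varphi(\xi)$ lies in $\cY^\circ$. The sample autocovariances of a stable Gaussian ARMA process have error $O_P(T^{-1/2})$. The first two steps of the algorithm are smooth near the true autocovariances, so their output $\hat y$ satisfies $\hat y-y=O_P(T^{-1/2})$.

When $\hat y$ is close to $y$, a minimizer $\hat\xi$ exists by Lemma~\ref{lem:proper}, and $\|\varphi(\hat\xi)-y\|\le2\|\hat y-y\|$. By the same lemma, $\hat\xi$ approaches the fiber over $y$, which is the sign class. Near each point of that class, $\varphi$ has a Lipschitz inverse on its image.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clusters}]
By~\eqref{eq:yw}, which also holds for a single series, the sequence $(c_i(h))_{h\ge1-d}$ satisfies a monic linear recurrence of order at most $md$. The difference of two such sequences satisfies one of order at most $2md$. So the $2md$ terms with $1-d\le h\le(2m-1)d$ determine the sequence, and hence $f_i$.

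Within a cluster, $p$ generically has only nonzero roots, none of which is a zero of $M_i$. Indeed, this is a resultant condition, so one example suffices. Take $L$ with generic diagonal entries $\ell_j$, ones elsewhere in row $i$, and zeros in all other positions. Then
\[
f_i=\frac v{\ell_i\ell_i^*}\Big(1+\sum_{j\ne i}\frac1{\ell_j\ell_j^*}\Big),\qquad \ell_j^*(s)=\ell_j(1/s),
\]
which has a pole at every root of $p$.

So almost surely the poles of $f_i$ in the unit disc are the roots of the determinant of its cluster, and different clusters share no root. Group the series by these poles. Then apply Theorem~\ref{thm:main} to each group of size at least two. A single series is an AR$(d)$ process and is determined by its own fit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unequal}]
For innovation covariance $\Sigma$, we have $M_i=(\adj L(s)\,\Sigma\,\adj L(1/s)^\T)_{ii}$, and $\varphi$ still takes values in $\cY$. Lemma~\ref{lem:lags} holds with the same proof, so generically the marginals are equivalent to the value of $\varphi$. For unrestricted $\Sigma$, there are $m^2d+m(m+1)/2>\dim\cY$ parameters, and the constant rank theorem gives the continuum.

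For diagonal $\Sigma$, the source and target have equal dimension. Taking $\Sigma=\diag(1+\eps^2u_i)$ replaces $u$ by $u_i$ in~\eqref{eq:second} and~\eqref{eq:R}. At the reference point, $J(E)$ is still injective for a tournament: regularity gives $\dot E=0$, and then $\dot u_i=0$ and $\dot\Delta=0$. By openness and~\eqref{eq:scale}, $J(E)$ is invertible for $\kappa=1$ and generic $(D,E)$. So the Jacobian determinant of $\varphi$ is not identically zero, and generic fibers are finite.

Choose such $D$ and $E$ real, with $D$ stable, and let $\zeta=(0,E,0)$. Changing the signs of the pairs gives $2^{m(m-1)/2}$ distinct nondegenerate solutions of $\Psi^0(\cdot)=\Psi^0(\zeta)$. By the implicit function theorem they persist for small $\eps>0$, where they correspond to stable models with the same image under $\varphi$. They also persist under small changes of the true model. Each sign class contains at most $2^{m-1}$ of them.
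\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Let $A(s)=\sum_lA_ls^l$, $H=(I-A)^{-1}$ and $F(s)=vH(s)H(1/s)^\T$, so that $f_i=F_{ii}$. On the unit circle $\|I-A(s)\|_{\rm op}\le3/2$, so $F\succeq(4v/9)I$. By Parseval's identity this gives the bound on $\mathcal I_{\rm joint}$.

For $|s|\le1/\rho$ we have $\|H(s)\|_{\rm op}\le2$. Since $\dot H=H\dot AH$, on the circle $|s|=1/\rho$ we get
\[
\|\dot F(s)\|_{\rm F}\le8v\big(\|\dot A(s)\|_{\rm F}+\|\dot A(1/s)\|_{\rm F}\big).
\]
Let $\sum_l\|\dot A_l\|_{\rm F}^2=1$. Parseval's identity on that circle gives
\[
\sum_i\sum_{h\ge0}\dot c_i(h)^2\rho^{-2h}\le256\,v^2\rho^{-2d}.
\]
The conditions $\dot c_i(h)=0$ for $i\in[m]$ and $0\le h<r$ define a subspace of codimension at most $mr$. For a unit vector in this subspace,
\[
\mathcal I_{\rm loc}(\dot A)\le\frac12\Big(\frac9{4v}\Big)^2\sum_i\sum_{h\in\mathbf Z}\dot c_i(h)^2\le\frac{81}{32v^2}\cdot512\,v^2\rho^{2(r-d)}=1296\,\rho^{2(r-d)}.
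\]
The Courant--Fischer theorem completes the proof.
\end{proof}

\end{document}
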